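\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\qed}{\hfill\rule{1.6mm}{1.6mm}}
\title{The limits of linear strategies in the infinite horizon\\ risk-sensitive benchmark game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Deshpande and Jacka study a finite horizon game between an investor and a market that controls the volatility of the benchmark. Their saddle point is affine in the economic factors, and they leave the infinite horizon open. We show that the infinite horizon game, with the usual $\liminf$ criterion, need not have a value in linear strategies, even if these have arbitrary time dependence and memory. We assume constant coefficients, stable and controllable factors, and a risk parameter $\theta\in(0,2)$. The upper value is the Riccati growth rate, and the lower value is given by an explicit semidefinite program. We determine exactly when they agree. For every such $\theta$ they differ in some two-factor model. When the benchmark drifts at the riskless rate, the infimum of their ratio over $n$-factor models exceeds $1-\theta/2$ by a term of exact order $1/n$. Nonlinear strategies restore the value.
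\end{abstract}

\noindent{\bf Key Words}: risk-sensitive control, zero sum stochastic differential game, linear strategies, semidefinite programming.

\section{Introduction}

This article concerns the long-run form of the game introduced by Deshpande and Jacka \cite{DJ}. An investor chooses a portfolio $h$ with wealth $V^h$, and the market chooses the volatility $\gamma$ of a benchmark $L^\gamma$. The investor maximizes, and the market minimizes,
\[
J_T(h,\gamma)=-\frac2\theta\log E\big[(V^h_T/L^\gamma_T)^{-\theta/2}\big],\qquad 0<\theta<2 .
\]
For fixed $T$, the method of \cite{DJ} leads to a Riccati equation and to controls that are affine in a Gaussian factor process. That article ends by proposing the infinite horizon problem, whose criterion is
\[
J_\infty(h,\gamma)=\liminf_{T\to\infty}T^{-1}J_T(h,\gamma).
\]

Long-run risk-sensitive investment with Gaussian factors goes back to Bielecki and Pliska \cite{BP}, and its benchmarked form to Davis and Lleo \cite{DL}. For a single player it is known that the stationary Riccati portfolio can fail. Fleming and Sheu \cite{FS1} found a one-stock model in which its expected utility is $-\infty$ at large finite horizons, while a modified portfolio is nearly optimal; see also \cite{FS2}. Kuroda and Nagai \cite{KN} gave a sufficient matrix condition for its optimality, discussed further in \cite{HNS}. Guasoni and Robertson \cite{GR} traced the failure to a lack of integrability under an auxiliary invariant law, and gave a sufficient condition that is sharp in a one-factor model. Puhalskii \cite{Pu} and Puhalskii and Stutzer \cite{PS} treat nonlinear benchmarked models. Recently Lleo and Runggaldier \cite{LR} recast the finite horizon benchmarked problem as a linear-quadratic game against a change of measure.

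The failure of one candidate does not tell us what other linear strategies can do. We therefore ask how much the best linear strategy can guarantee, and how far this can lie below the Riccati rate. We know of no earlier answer to either question. For constant coefficients and stable, controllable factors we prove the following.
\begin{itemize}
\item The lower value in linear strategies is given by a semidefinite program. Time dependence and memory do not raise it. It equals the upper value if and only if one explicit matrix inequality holds (Theorem 5.1).
\item No smallness condition on $\theta$ alone ensures a value, even with one stock and two factors (Proposition 6.3).
\item If the benchmark drifts at the riskless rate, the worst ratio of lower to upper value with $n$ factors is $1-\theta/2$ plus a term of exact order $1/n$ (Theorem 6.5).
\end{itemize}

Section 2 sets up the game and Section 3 reformulates it. Section 4 contains the verification arguments. Section 5 computes the values, and Section 6 measures the gap between them.

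\section{The infinite horizon zero sum game}

Let $W$ be an $(n+m)$-dimensional Brownian motion with augmented filtration $(\cF_t)$. There are $n$ factors and $m$ stocks, and
\begin{align*}
dX_t&=(b+BX_t)\,dt+\Lambda\,dW_t, & X_0&=x,\\
dV^h_t/V^h_t&=\big(r+h_t'(a+AX_t-r\mathbf 1)\big)dt+h_t'\Sigma\,dW_t, & V_0^h&=1,\\
dL^\gamma_t/L^\gamma_t&=(\alpha+\beta X_t)\,dt+\gamma_t'\,dW_t, & L^\gamma_0&=1 .
\end{align*}
The following is assumed throughout.

\noindent{\bf (A)} The coefficients are constant, $0<\theta<2$, $\Sigma\Sigma'>0$, the matrix $B$ is stable (its eigenvalues have negative real parts), and $(B,\Lambda)$ is controllable.

We use three classes of controls, for either player.
\begin{itemize}
\item $\cU$ consists of the progressively measurable processes whose paths are locally square integrable.
\item $\cL$ consists of the \emph{linear strategies} $k_t+\int_0^t k(t,s)\,dW_s$, where $k_t$ and $k(t,s)$ are deterministic and locally square integrable.
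\item $\cA$ consists of the \emph{affine feedbacks}, that is, the members of $\cL$ of the form $k_t+K_tX_t$ with deterministic coefficients.
\end{itemize}

\noindent{\bf Problem (P1).} For $\cC\in\{\cA,\cL,\cU\}$, find
\[
v^-(\cC)=\sup_{h\in\cC}\inf_{\gamma\in\cC}J_\infty(h,\gamma),\qquad
v^+(\cC)=\inf_{\gamma\in\cC}\sup_{h\in\cC}J_\infty(h,\gamma).
\]

\noindent{\bf Remark 2.1.} We do not impose the exponential moment conditions of \cite{DJ}, since $J_T$ is always defined in $[-\infty,\infty)$. We also derive all formulas afresh. Our Riccati coefficients differ from those printed in \cite{DJ}, where the term $\Sigma'\hat h$ in (5.5) should carry a minus sign.

\noindent The solution has five steps.\\
\textit{Step 1.} Remove the constant terms and define candidates for the two values.\\
\textit{Step 2.} Verify the upper value, and the value in $\cU$.\\
\textit{Step 3.} Verify the lower value by following the covariance of $X$ under a tilted measure.\\
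\textit{Step 4.} Decide when the two values agree.\\
\textit{Step 5.} Estimate their ratio in the frequency domain.

\section{Problem reformulation}

\textit{Step 1.} Put $p=\theta/2$, $q=p/(1-p)$ and $\eps=1/q$. Then $1/p=1+\eps$ and $p\eps=1-p$. Define
\[
\Pi=\Sigma'(\Sigma\Sigma')^{-1}\Sigma,\qquad C=\Sigma'(\Sigma\Sigma')^{-1}A,\qquad c=\Sigma'(\Sigma\Sigma')^{-1}(a-r\mathbf 1).
\]

\noindent{\bf Centring.} Let $(\bar x,\bar\eta)$ attain the minimum in
\begin{equation}\label{chi}
\chi=r-\alpha+\min_{b+Bx+\Lambda\eta=0}\Big\{\tfrac12|c+Cx+\Pi\eta|^2+\tfrac\eps2|\eta|^2-\beta x\Big\}.
\end{equation}
It exists because $B$ is invertible. Put $\bar y=c+C\bar x+\Pi\bar\eta$. There is a Lagrange multiplier $\zeta$ with $C'\bar y-\beta'=-B'\zeta$ and $\bar y+\eps\bar\eta=-\Lambda'\zeta$.

\noindent{\bf Problem (P2).} The factor satisfies $dX=BX\,dt+\Lambda\,dW$ with $X_0=x-\bar x$. The investor chooses $\phi$ with $\Pi\phi=\phi$, and the market chooses $\gamma$. Set $Z=\mathcal E(\int\gamma'dW)$ and
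\[
F_T(\phi)=\int_0^T\big(\phi'CX-\tfrac12|\phi|^2\big)dt+\int_0^T\phi'dW,\qquad H_T=F_T-\zeta'(X_T-X_0).
\]
The criterion is $\bar J_\infty=\liminf \bar J_T/T$, where $\bar J_T(\phi,\gamma)=-p^{-1}\log E[Z_T^pe^{-pH_T}]$.

\noindent{\bf Lemma 3.1.} \textit{In each of the three classes, the values of (P1) are those of (P2) plus $\chi$.}

\noindent{\bf Proof.} Put $\bar W_t=W_t-\bar\eta t$, $\bar X=X-\bar x$, $\phi=\Sigma'h-\bar y$ and $\bar\gamma=\gamma-\bar\eta$. This substitution preserves each class. Under the measure with density $D_T=\mathcal E(\bar\eta'W)_T$, the process $\bar W$ is a Brownian motion on $[0,T]$, and $d\bar X=B\bar X\,dt+\Lambda\,d\bar W$. Form $\bar F,\bar H,\bar Z$ from $\phi$ and the barred processes. Direct substitution gives
\begin{align*}
\log\frac{V_T}{L_T}+\frac1p\log D_T
&=\chi T+\bar F_T-\log\bar Z_T+\int_0^T(\bar y'C-\beta)\bar X\,dt+(\bar y+\eps\bar\eta)'\bar W_T\\
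&=\chi T+\bar H_T-\log\bar Z_T .
\end{align*}
Hence $E[(L_T/V_T)^p]=e^{-p\chi T}E[D_T\bar Z_T^pe^{-p\bar H_T}]$. \qed

From now on we work with (P2), and we write
\[
I_T(\phi)=-q^{-1}\log Ee^{-qF_T(\phi)} .
\]

\noindent{\bf Lemma 3.2.} \textit{Let $\phi\in\cU$. Suppose that $F_T(\phi)=\tilde F_T+g_T$, where $g_T$ is affine in $W$ and bounded in $L^2$ uniformly in $T$. Then for $0<\kappa<1$ and every $\gamma\in\cU$,}
\[
\bar J_T(\kappa\phi,\gamma)\ge-\kappa q^{-1}\log Ee^{-q\tilde F_T}-O(1).
\]
{\bf Proof.} We have $F_T(\kappa\phi)\ge\kappa F_T(\phi)$. So $H_T(\kappa\phi)\ge\kappa\tilde F_T+\tilde g_T$, where $\tilde g_T$ is Gaussian with bounded mean and variance. Since $EZ_T\le1$, H\"older's inequality gives
\[
E[Z_T^pe^{-pH_T}]^{1/(1-p)}\le Ee^{-qH_T}\le (Ee^{-q\tilde F_T})^\kappa\,(Ee^{-q\tilde g_T/(1-\kappa)})^{1-\kappa}.
\]
The last factor is bounded. \qed

\noindent{\bf The Riccati equation.} For $\tau\ge0$ let
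\[
\ell_\tau(x,\eta)=\tfrac12\big(|Cx+\Pi\eta|^2+\eps|\eta|^2+\tau|Cx|^2\big),\qquad R=\Pi+\eps I .
\]
Consider the equation
\begin{equation}\label{hjb}
\partial_tw=\min_\eta\{(Bx+\Lambda\eta)'Dw+\ell_\tau\}+\tfrac12\tr(\Lambda\Lambda'D^2w),\qquad w(0,x)=-\zeta'x .
\end{equation}
This is a standard regulator problem \cite{AM}. It is stabilizable and detectable because $B$ is stable and $\ell_\tau\ge\eps|\eta|^2/2$. So it has a solution $w_\tau$ that is quadratic in $x$. The Hessian of $w_\tau$ increases with $t$ to the stabilizing solution $Q_\tau\ge0$ of the algebraic Riccati equation, and $Q_\tau$ is monotone in the cost. The linear coefficient of $w_\tau$ solves the transposed closed-loop equation, whose matrix has a stable limit, so it decays exponentially. Therefore
\begin{equation}\label{rate}
w_\tau(T,x)/T\to\rho(\tau):=\tfrac12\tr(\Lambda'Q_\tau\Lambda).
\end{equation}
Write $Q=Q_0$ and $\rho^+=\rho(0)$. Explicitly,
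\begin{equation}\label{are}
B'Q+QB+C'C=N'RN,\qquad N=-R^{-1}(C+\Lambda'Q),
\end{equation}
with $B+\Lambda N$ stable. Let $S$ solve
\begin{equation}\label{lyap}
(B+\Lambda N)S+S(B+\Lambda N)'+\Lambda\Lambda'=0 .
\end{equation}
By controllability $S>0$. Put $\langle K_1,K_2\rangle_S=\tr(K_1SK_2')$. Equations (\ref{are}) and (\ref{lyap}) give
\begin{equation}\label{stat}
2\rho^+=|C+\Pi N|_S^2+\eps|N|_S^2 .
\end{equation}

\noindent{\bf The semidefinite program.} For a symmetric $n\times n$ matrix $P$ and an $(n+m)\times n$ matrix $K$, define
\begin{align*}
\cM(P,K)&=B'P+PB+(\Lambda'P-qK)'(\Lambda'P-qK)+q(K'K-K'C-C'K),\\
\Phi(P,K)&=\eps\tr B+\tfrac\eps2\tr(\Lambda'P\Lambda)-\tr(\Lambda K).
\end{align*}
Our candidate for the lower value is
\begin{equation}\label{sdp}
\rho^-=\max_{\cD}\Phi,\qquad \cD=\{(P,K):\ P\ge0,\ \Pi K=K,\ \cM(P,K)\le0\}.
\end{equation}
The function $\Phi$ is affine and $\cM$ is matrix convex. Taking a Schur complement makes (\ref{sdp}) a semidefinite program.

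\noindent{\bf Lemma 3.3.} \textit{There are a matrix $\hat S>0$ and constants $c_1,c_2>0$ such that
\begin{equation}\label{coer}
\tr(\hat S\cM(P,K))\ge\tr P+c_1|K|^2-c_2\quad\text{for all }(P,K).
\end{equation}
The set $\cD$ is compact, its points with $P>0$ are dense in it, and $\rho^-\ge0$.}

\noindent{\bf Proof.} By controllability choose $\hat N$ with $-(B+\Lambda\hat N)$ stable. Let $\hat S>0$ solve $(B+\Lambda\hat N)\hat S+\hat S(B+\Lambda\hat N)'=I$. With $\Xi=\Lambda'P-qK$,
\[
\tr(\hat S\cM)=\tr P-2\langle\Xi+qK,\hat N\rangle_{\hat S}+|\Xi|^2_{\hat S}+q|K|_{\hat S}^2-2q\langle K,C\rangle_{\hat S}.
\]
This gives (\ref{coer}) and compactness. If $P^\circ$ is the inverse of the stationary covariance of $X$, then $\cM(P^\circ,0)=0$ and $\Phi(P^\circ,0)=0$. Convex combinations with $(P^\circ,0)$ give the density statement. \qed

\noindent{\bf Quadratic functionals.} By a quadratic functional we mean an element of the sum of the Wiener chaoses of orders $0$, $1$ and $2$. It can be written as
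\[
Y=EY+\sum_j\big(g_j\xi_j+a_j(\xi_j^2-1)\big),
\]
with $(\xi_j)$ an orthonormal basis of the first chaos \cite[Chapter 6]{Ja}. Thus $Ee^Y<\infty$ if and only if all $a_j<1/2$, and then
\begin{equation}\label{gauss}
Ee^Y=e^{EY}\prod_j\frac{e^{-a_j}}{\sqrt{1-2a_j}}\exp\frac{g_j^2}{2(1-2a_j)} .
\end{equation}
We use two standard consequences.

\noindent{\bf (G1)} The map $Y\mapsto Ee^Y\in(0,\infty]$ is continuous in the $L^2$ norm.

\noindent{\bf (G2)} If $Ee^Y<\infty$, then $W$ is a Gaussian process under the measure with density $e^Y/Ee^Y$. It is centred if all $g_j$ vanish. The old and new $L^2$ norms are equivalent on affine functionals of $W$.

If $\phi\in\cL$, then $F_t(\phi)$ is a quadratic functional and is $L^2$-continuous in $t$.

\section{Verification lemmas for the game (P2)}

\textit{Step 2.} This step is a form of the entropy duality used in \cite{LR}. If $dY=\mu\,dt+\sigma'dW$ and $k>0$, then It\^o's formula shows that $e^{-kY}$ is a supermartingale provided that
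\begin{equation}\label{super}
\mu+\sigma'\eta+|\eta|^2/(2k)\ge0\quad\text{for all }\eta .
\end{equation}
By (\ref{hjb}), a summand $w_\tau(T-t,X_t)$ of $Y$ contributes at least $-\ell_\tau(X_t,\eta)$ to $\mu+\sigma'\eta$.

\noindent{\bf Proposition 4.1.} \textit{
(i) For every $\phi\in\cU$, $\bar J_\infty(\phi,NX)\le\rho^+$.\\
(ii) For every $\gamma\in\cU$, $\bar J_\infty(CX+\Pi\gamma,\gamma)\ge\rho^+$.\\
(iii) Some $\phi\in\cU$ satisfies $\liminf I_T(\phi)/T\ge\rho^+$.\\
(iv) The myopic strategy $\phi=(1-p)CX$ satisfies $\liminf I_T(\phi)/T\ge(1-p)\rho(p)$.}

\noindent{\bf Proof.} (i) For the linear feedback $\gamma=NX$, the process $Z$ is a martingale. Let $\tilde E$ be expectation under the density $Z_T$. Jensen's inequality gives $\bar J_T\le\tilde E[H_T+\eps\log Z_T]$. Put $\phi^*=CX+\Pi\gamma$. Under the new measure $e^{F(\phi)-F(\phi^*)}$ is a positive local martingale, so $\tilde EF_T(\phi)\le\tilde EF_T(\phi^*)$. Hence
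\[
\bar J_T\le\tilde E\int_0^T\ell_0(X,NX)\,dt+O(1)=\rho^+T+O(1),
\]
by (\ref{lyap}) and (\ref{stat}).

(ii) Take $\phi=CX+\Pi\gamma$, $Y_t=F_t-\log Z_t+w_0(T-t,X_t)$ and $k=p$. The left side of (\ref{super}) is at least
\[
\phi'(CX+\eta)-\tfrac12|\phi|^2+\tfrac12|\gamma-\eta|^2+\tfrac\eps2|\eta|^2-\ell_0=\tfrac12|(I-\Pi)(\gamma-\eta)|^2 .
\]
So $\bar J_T\ge w_0(T,X_0)+\zeta'X_0$, and (\ref{rate}) applies.

In the remaining two parts we solve (\ref{hjb}) with $\zeta=0$.

(iii) For an integer $j\ge1$ let $\eta^j_t$ be the minimizer in (\ref{hjb}) for $w_0$ at $(j-t,X_t)$. Put $\phi^j=CX+\Pi\eta^j$ on $[0,j]$ and $\phi^j=0$ afterwards. With $Y_t=F_t(\phi^j)+w_0(j-t,X_t)$ and $k=q$, the left side of (\ref{super}) equals $\eps|\eta-\eta^j|^2/2$. Thus $I_T(\phi^j)\ge w_0(j,X_0)$ for $T\ge j$.

Now divide the capital among these strategies:
\[
U=\sum_{j\ge1}\frac{e^{F(\phi^j)}}{j(j+1)} .
\]
Each $e^{F(\phi^j)-F(CX)}$ is a positive local martingale. By the maximal inequality the series converges locally uniformly in probability. Also $|\phi^j|\le\text{const}\,|X|$ uniformly in $j$. So we may sum the wealth equations, and $U=e^{F(\phi)}$, where $\phi\in\cU$ is the wealth-weighted average of the $\phi^j$. With $j=\lfloor T\rfloor$ we obtain $I_T(\phi)\ge w_0(j,X_0)-\log(j(j+1))$.

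(iv) Take $Y_t=F_t+(1-p)w_p(T-t,X_t)$ and $k=q$. The left side of (\ref{super}) is at least
\[
\phi'(CX+\eta)-\tfrac12|\phi|^2+\tfrac\eps2|\eta|^2-(1-p)\ell_p=\tfrac{1-p}2|(I-\Pi)\eta|^2 .
\]
So $I_T(\phi)\ge(1-p)w_p(T,X_0)$. \qed

\noindent\textit{Step 3.} Call $\phi\in\cL$ \emph{homogeneous} if it has mean zero. The next lemma replaces such a strategy by a feedback, in the spirit of Gy\"ongy's Markovian projection \cite{Gy}. That memory can be dispensed with has a deterministic analogue in $H^\infty$ control \cite{KPR}.

\noindent{\bf Lemma 4.2.} \textit{Let $X_0=0$, let $\phi\in\cL$ be homogeneous, and suppose that $I_t=I_t(\phi)$ is finite for $t$ in some interval. Let $E_t$ be expectation under the density proportional to $e^{-qF_t}$. For $t>0$ put
\[
S_t=E_t[X_tX_t'],\qquad P_t=S_t^{-1},\qquad K_t=E_t[\phi_tX_t']P_t .
\]
Then $S_t$ and $I_t$ are locally absolutely continuous on that interval, and almost everywhere
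\begin{equation}\label{flow}
\dot P_t=-\cM(P_t,K_t),\qquad \dot I_t\le\Phi(P_t,K_t)+\frac\eps2\frac{d}{dt}\log\det P_t .
\end{equation}
Equality holds if $\phi_t=K_tX_t$.}

\noindent{\bf Proof.} Put $Y=e^{-qF}$. Then $dY=Y(\psi\,dt-q\phi'dW)$, where
\[
\psi=\tfrac12q(q+1)|\phi|^2-q\phi'CX .
\]
Work on a compact subinterval. By (G1), $EY_t^{1+2\delta}$ is bounded there for some $\delta>0$. H\"older's inequality and Gaussian moment bounds give
\[
E\big[(1+Y_t^{1+\delta})(1+|\phi_t|^2)(1+|X_t|^4)\big]\le\text{const}\,(1+E|\phi_t|^2),
\]
which is integrable in $t$. It\^o's formula for $Y^{1+\delta}$ and localization then bound $Y$ in $L^{1+\delta}$ uniformly over stopping times in the subinterval. Since $\sup|X|$ has all moments, $Y$ and $YXX'$ are of class (D) and have integrable drifts. Taking expectations, we get $-q\dot I_t=E_t\psi_t$ and
\[
\dot S_t=(B-q\Lambda K_t)S_t+S_t(B-q\Lambda K_t)'+\Lambda\Lambda'+E_t[\psi_tX_tX_t']-E_t[\psi_t]S_t .
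\]

By (G2), $(X_t,\phi_t)$ is centred Gaussian under $E_t$. Controllability gives $S_t>0$. Hence $\phi_t=K_tX_t+e_t$, with $e_t$ centred and independent of $X_t$. Put $D(K)=q(q+1)K'K-q(K'C+C'K)$. The formula for Gaussian fourth moments gives
\begin{align}
\dot S_t&=(B-q\Lambda K_t)S_t+S_t(B-q\Lambda K_t)'+\Lambda\Lambda'+S_tD(K_t)S_t,\label{Seq}\\
-q\dot I_t&=\tfrac12\tr(D(K_t)S_t)+\tfrac12q(q+1)E_t|e_t|^2 .\label{Ieq}
\end{align}
The right side of (\ref{Seq}) is $S_t\cM(P_t,K_t)S_t$, which proves the first relation. It follows that
\[
\frac d{dt}\log\det P_t=-\tr(S_t\cM)=-2q\Phi(P_t,K_t)-\tr(D(K_t)S_t).
\]
Together with (\ref{Ieq}) this proves the second. \qed

\noindent{\bf Proposition 4.3.} \textit{Let $X_0=0$.\\
(i) If $\phi\in\cL$ is homogeneous and $I_T(\phi)$ is finite for all large $T$, then $\limsup I_T(\phi)/T\le\rho^-$.\\
(ii) If $(P,K)\in\cD$ and $P>0$, then $\liminf I_T(KX)/T\ge\Phi(P,K)$.}

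\noindent{\bf Proof.} (i) Fix a large $t_0$, and let $(\bar P_T,\bar K_T)$ be the average of $(P_t,K_t)$ over $[t_0,T]$. By (\ref{flow}) and the convexity of $\cM$,
\[
\cM(\bar P_T,\bar K_T)+\frac{P_T}{T-t_0}\le\frac{P_{t_0}}{T-t_0}.
\]
Multiply by $\hat S$, take traces and use (\ref{coer}). This shows that the averages are bounded and that $P_T=O(T)$. Since $P_T>0$, every limit point of the averages lies in $\cD$. Integrating the inequality in (\ref{flow}) gives
\[
I_T\le(T-t_0)\Phi(\bar P_T,\bar K_T)+O(\log T),
\]
and the claim follows.

(ii) Let $t_*$ be the first time at which $I_t(KX)=-\infty$. By (G1), $t_*>0$. On $[0,t_*)$ equation (\ref{Seq}) holds with $K_t=K$ and $S_0=0$. Its right side, evaluated at $P^{-1}$, is $P^{-1}\cM(P,K)P^{-1}\le0$. So $\Delta_t=P^{-1}-S_t$ satisfies
\[
\dot\Delta_t\ge B_t\Delta_t+\Delta_tB_t',\qquad B_t=B-q\Lambda K+\tfrac12(P^{-1}+S_t)D(K).
\]
As $\Delta_0>0$, we get $S_t\le P^{-1}$. Then $\dot I_t$ is bounded by (\ref{Ieq}), and (G1) forces $t_*=\infty$. Finally $P_t\ge P$, so $\Phi(P_t,K)\ge\Phi(P,K)$ and $\det P_t\ge\det P$. Integrate the equality case of (\ref{flow}) over $[1,T]$. \qed

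We must still show that the market can enforce the bound in (i) with a single linear strategy.

\noindent{\bf Proposition 4.4.} \textit{Let $X_0$ be arbitrary and let $\cC$ be $\cA$ or $\cL$. For every $\phi\in\cC$ there is $\gamma\in\cC$ with $\bar J_\infty(\phi,\gamma)\le\rho^-$.}

\noindent{\bf Proof.} Suppose that $\gamma$ has been chosen on $[0,s]$, and let $\delta>0$. We extend it within $\cC$ to some $[0,T]$, with $T\ge s+1$, so that $\bar J_T\le(\rho^-+2\delta)T$. Repeating this with $\delta\to0$ proves the proposition.

\noindent\textit{Choice of the extension.} Put $W^\circ_t=W_{s+t}-W_s$, and write
\[
X_{s+t}=e^{Bt}X_s+X^\circ_t,\qquad \phi_{s+t}=k_t+\phi^\circ_t .
\]
Here $k$ is $\cF_s$-measurable, and $X^\circ,\phi^\circ$ are homogeneous and linear in $W^\circ$. Let $F^\circ$ be the functional $F_{T-s}$ formed from $(W^\circ,X^\circ,\phi^\circ)$. Then
\[
\Delta:=H_T-H_s=\Delta_0+\Delta_1+F^\circ ,
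\]
where $\Delta_1$ is linear in $W^\circ$, with coefficients affine in $W|_{[0,s]}$, and
\[
\Delta_0=\int_0^{T-s}\big(k_t'Ce^{Bt}X_s-\tfrac12|k_t|^2\big)dt-\zeta'(e^{B(T-s)}-I)X_s\le c_3(1+|X_s|^2).
\]
The constant $c_3$ does not depend on $T$.

There are arbitrarily large $T$ for which some $\nu\in(0,q]$ satisfies
\begin{equation}\label{nu}
e^{-\nu(\rho^-+\delta)T}\le Ee^{-\nu F^\circ}<\infty .
\end{equation}
Indeed, if $Ee^{-qF^\circ}$ is finite for all large $T$, take $\nu=q$ and use Proposition 4.3(i). Otherwise take a large $T$ at which it is infinite. By (G1) some $\nu<q$ gives $Ee^{-\nu F^\circ}=2$, which suffices because $\rho^-\ge0$.

Let $\Upsilon=E[e^{-\nu\Delta}\mid\cF_s]$. Formula (\ref{gauss}), applied conditionally, shows that $\Upsilon$ is finite, that $\log\Upsilon$ is a quadratic functional, and that $\Upsilon\ge e^{-\nu\Delta_0}Ee^{-\nu F^\circ}$. Define $\gamma$ on $(s,T]$ by martingale representation, so that $Z_T/Z_s=e^{-\nu\Delta}/\Upsilon$.

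\noindent\textit{Proof of the bound.} Since $\nu\le q$, we have $p(1+\nu)\ge\nu$. Jensen's inequality and (\ref{nu}) give
\[
E\big[(Z_T/Z_s)^pe^{-p\Delta}\mid\cF_s\big]\ge\Upsilon^{p/\nu}\ge e^{-pc_3(1+|X_s|^2)}e^{-p(\rho^-+\delta)T}.
\]
Hence $E[Z_T^pe^{-pH_T}]\ge c_4e^{-p(\rho^-+\delta)T}$, with $c_4>0$ independent of $T$. Now take $T$ large.

\noindent\textit{Proof of admissibility.} Let $\tilde E$ be expectation under the density $Z_T/Z_s$. This measure is Gaussian by (G2), and it has finite relative entropy. So $\tilde E\int_s^T|\gamma|^2dt<\infty$, and by Girsanov's theorem, for almost every $t\in(s,T)$,
\[
\gamma_t=\lim_{u\downarrow0}u^{-1}\tilde E[W_{t+u}-W_t\mid\cF_t]\quad\text{in }L^2 .
\]
Gaussian conditional expectations are affine. With the equivalence of norms in (G2), this shows that $\gamma$ is linear. If $\phi\in\cA$, the conditional density of the increments after $t$ is proportional to $e^{-\nu(H_T-H_t)}$. It depends on the past only through $X_t$, so $\gamma_t$ is affine in $X_t$. \qed

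\section{Solving the infinite horizon game}

\textit{Step 4.} Recall $\chi$ from (\ref{chi}), $Q$ and $S$ from (\ref{are})--(\ref{lyap}), and $\rho^-$ from (\ref{sdp}).

\noindent{\bf Theorem 5.1.} \textit{Assume (A).\\
(i) The values in linear strategies are
\[
v^+(\cA)=v^+(\cL)=\chi+\tfrac12\tr(\Lambda'Q\Lambda),\qquad v^-(\cA)=v^-(\cL)=\chi+\rho^- .
\]
The market attains the upper value with a stationary affine feedback. The investor approaches the lower value with stationary affine feedbacks.\\
(ii) The game in $\cA$, or in $\cL$, has a value if and only if
\begin{equation}\label{crit}
\frac{\theta}{2-\theta}\,Q\le S^{-1}.
\end{equation}
(iii) The game in $\cU$ always has a value, equal to $\chi+\tfrac12\tr(\Lambda'Q\Lambda)$.}

\noindent{\bf Proof.} By Lemma 3.1 it suffices to treat (P2).

\noindent\textit{Proof of (i) and (iii).} The response $\gamma\mapsto CX+\Pi\gamma$ preserves each class. So Proposition 4.1(i)--(ii) shows that the upper value is $\rho^+$ in all three. Proposition 4.1(iii) and Lemma 3.2, with $\kappa\uparrow1$, then give (iii).

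In $\cA$ and $\cL$ the lower value is at most $\rho^-$, by Proposition 4.4. Conversely, let $(P,K)\in\cD$ with $P>0$. As $B$ is stable, $F_T(KX)$ differs from its version with $X_0=0$ by an affine functional that is bounded in $L^2$. By Lemma 3.2 and Proposition 4.3(ii), the feedback $\kappa KX$ guarantees $\kappa\Phi(P,K)$ against every $\gamma\in\cU$. Let $\kappa\uparrow1$ and use the density statement in Lemma 3.3.

\noindent\textit{Proof of (ii).} Put $P_*=S^{-1}-qQ$ and $K_*=C+\Pi N$. By (\ref{are}),
\[
\Xi_*:=\Lambda'P_*-qK_*=N+\Lambda'S^{-1}.
\]
Substituting this gives
\begin{align*}
\cM(P_*,K_*)&=S^{-1}\big[(B+\Lambda N)S+S(B+\Lambda N)'+\Lambda\Lambda'\big]S^{-1}\\
&\quad-q\big[B'Q+QB+C'C-N'RN\big]=0 .
\end{align*}
Now let $P$ be symmetric, $\Pi K=K$ and $\Xi=\Lambda'P-qK$. By (\ref{lyap}),
\begin{align}
2q\Phi-\tr(S\cM)&=2\tr B+2\langle\Xi,\Xi_*\rangle_S-|\Xi|_S^2+2q\langle K,K_*\rangle_S-q|K|_S^2\notag\\
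&=2q\rho^+-|\Xi-\Xi_*|_S^2-q|K-K_*|_S^2 .\label{squares}
\end{align}
The second line uses (\ref{stat}) and the identity $2\tr B+|\Xi_*|_S^2=|N|_S^2$, which also follows from (\ref{lyap}).

In particular $\Phi(P_*,K_*)=\rho^+$. If (\ref{crit}) holds, then $(P_*,K_*)\in\cD$, so $\rho^-=\rho^+$. Conversely, let $(P,K)\in\cD$ satisfy $\Phi(P,K)=\rho^+$. Then (\ref{squares}) forces $\cM(P,K)=0$, $K=K_*$ and $\Xi=\Xi_*$. Subtracting $\cM(P_*,K_*)=0$ leaves $B'(P-P_*)+(P-P_*)B=0$. Since $B$ is stable, $P_*=P\ge0$. \qed

\noindent{\bf Remark 5.2.} The strict form of (\ref{crit}) says that $\exp(qx'Qx/2)$ is integrable under $\mathcal N(0,S)$. This is the integrability that Guasoni and Robertson \cite{GR} connect with long-run optimality of the Riccati portfolio. Theorem 5.1 shows that when (\ref{crit}) fails, every linear strategy falls short, and it gives the exact loss.

\noindent{\bf Example 5.3.} Take $n=m=1$, $dX=-X\,dt+dW^1$, $\alpha=r$ and $\beta=0$, and let the excess return of the stock be $dX$. Then $\chi=0$. With $\sigma=\sqrt{1-\theta/2}$ we find
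\[
Q=\frac{\sigma}{1+\sigma},\qquad S^{-1}=2\sigma,\qquad P_*=\frac{(2\sigma-1)(1+\sigma)}\sigma .
\]
So the game in $\cL$ has a value exactly when $\theta\le3/2$. This matches the known threshold for the Riccati portfolio \cite{FS1,GR}.

For $\theta>3/2$ the maximizer in (\ref{sdp}) has $P=0$, since otherwise a small step towards $(P_*,K_*)$ would increase $\Phi$. At $P=0$ the constraint reads $-(2-\theta)\le K\le0$, and $\Phi=-\eps-K$. Therefore
\[
v^-(\cL)=\frac{(2-\theta)(\theta-1)}\theta<\frac{\sigma}{2(1+\sigma)}=v^+(\cL),\qquad \tfrac32<\theta<2 .
\]

\section{The size of the gap}

\textit{Step 5.} Put $\xi(z)=(zI-B)^{-1}\Lambda$ and $\Theta(z)=C\xi(z)$. In integrals over $\omega\in\mathbb R$, functions are evaluated at $z=i\omega$. If $f$ is a ratio of real monic polynomials of equal degree, an elementary integration gives Bode's formula
\begin{equation}\label{bode}
\frac1{2\pi}\int\log|f|^2d\omega=\sum_{\text{zeros}}|\mathrm{Re}\,z|-\sum_{\text{poles}}|\mathrm{Re}\,z| .
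\end{equation}
The first lemma is classical.

\noindent{\bf Lemma 6.1.} \textit{Consider the regulator for $(B,\Lambda)$ with cost $\frac12|\tilde Cx+\tilde D\eta|^2$, where $\tilde R=\tilde D'\tilde D>0$. Suppose that it has a stabilizing Riccati solution $\tilde Q$, and put $M=(\tilde D+\tilde C\xi)^*(\tilde D+\tilde C\xi)$. Then}
\[
\frac1{2\pi}\int\log\det(\tilde R^{-1}M)\,d\omega=\tr\big(\tilde R^{-1}(\Lambda'\tilde Q\Lambda+\tilde D'\tilde C\Lambda)\big).
\]
{\bf Proof.} Let $\tilde N=-\tilde R^{-1}(\tilde D'\tilde C+\Lambda'\tilde Q)$. Kalman's return difference identity \cite{AM} states that $M=(I-\tilde N\xi)^*\tilde R(I-\tilde N\xi)$ on the imaginary axis. Moreover
\begin{equation}\label{retdiff}
\det(I-\tilde N\xi(z))=\frac{\det(zI-B-\Lambda\tilde N)}{\det(zI-B)} .
\end{equation}
Both $B$ and $B+\Lambda\tilde N$ are stable. So by (\ref{bode}) the left side of the claimed identity equals $-\tr(\Lambda\tilde N)$. \qed

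\noindent{\bf A chain of factors.} Our examples have one stock, with $\Sigma=(1,0,\dots,0)$, $a=r=\alpha$ and $\beta=0$. The factors are
\begin{equation}\label{chain}
dX^1=-X^1dt+dW^1,\qquad dX^j=(2X^{j-1}-X^j)\,dt\quad(2\le j\le n).
\end{equation}
Assumption (A) holds and $\chi=0$. Only $W^1$ enters, so we may regard $\Lambda$ as a column and $C,K,N$ as rows. We have $\xi_j(z)=2^{j-1}(z+1)^{-j}$. Put $G=1+\Theta$.

The next lemma turns the matrix inequality into a frequency inequality, as in Willems \cite{Wi}. The constraint $P\ge0$ makes it hold on a whole half-plane.

\noindent{\bf Lemma 6.2.} \textit{In the model (\ref{chain}), let $(P,K)\in\cD$ and $\Xi=\Lambda'P-qK$. Put $f_1=1-\Xi\xi$ and $f_2=G-K\xi$. Then}
\begin{equation}\label{half}
|f_1(z)|^2+q|f_2(z)|^2\le1+q|G(z)|^2\quad\text{whenever }\mathrm{Re}\,z\ge0 .
\end{equation}
{\bf Proof.} Since $B\xi=z\xi-\Lambda$,
\[
0\ge\xi^*\cM\xi=2(\mathrm{Re}\,z)\,\xi^*P\xi+|f_1|^2+q|f_2|^2-1-q|G|^2 .
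\]
The first term on the right is nonnegative. \qed

\noindent{\bf Proposition 6.3.} \textit{For every $\theta\in(0,2)$ there is a model satisfying (A), with one stock and two factors, in which the games in $\cA$ and in $\cL$ have no value.}

\noindent{\bf Proof.} Take $n=2$ in (\ref{chain}) and $Ax=k(x_2-x_1)$. Then $G(z)=1+k(1-z)/(1+z)^2$, so $G(1)=1$. If the game has a value, then $(P_*,K_*)\in\cD$, and (\ref{half}) gives $|f_2(1)|^2\le1+\eps$ for $f_2=1-N\xi$.

By (\ref{retdiff}), $f_2$ has no zeros or poles in $\mathrm{Re}\,z\ge0$. By the return difference identity, $|f_2|^2=1-p+p|G|^2$ on the imaginary axis. Poisson's formula therefore gives
\[
\log|f_2(1)|^2=\frac1\pi\int\frac{\log(1-p+p|G|^2)}{1+\omega^2}\,d\omega .
\]
By Fatou's lemma this tends to $\infty$ with $k$. So there is no value for large $k$. \qed

To bound the gap in all $n$-factor models, we need one fact about rational functions.

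\noindent{\bf Lemma 6.4.} \textit{There is an absolute constant $c_0$ with the following property. If $g\ge0$ is integrable on $\mathbb R$ and is a ratio of polynomials of degree at most $2n$, then}
\[
\int\log(1+g)\,d\omega\le c_0\,n\int\min(g,1)\,d\omega .
\]
{\bf Proof.} Assume $g\not\equiv0$ and put $u=\log g$. The functions $\omega\mapsto\log|\omega-z|$ have bounded mean oscillation, uniformly in $z\in\mathbb C$. Indeed, up to a bounded term each is the maximum of $\log|\omega-\mathrm{Re}\,z|$ and $\log|\mathrm{Im}\,z|$; see \cite[Chapter VI]{Ga}. Hence the mean oscillation of $u$ on any interval is at most $c_5n$, with $c_5$ absolute.

The set $O=\{g>1\}$ is open and has finite measure. It is covered by the disjoint maximal dyadic intervals $J$ with $|J\cap O|>|J|/4$. By maximality $|J\cap O|\le|J|/2$, so $u\le0$ on at least half of $J$. The mean of $u$ on $J$ is therefore at most $2c_5n$, and
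\[
\int_Ju^+\le3c_5n|J|\le12c_5n|J\cap O| .
\]
Sum over $J$, and use $|O|\le\int\min(g,1)$ and $\log(1+g)\le u^++\min(g,1)$. \qed

Changing $\alpha$ shifts both values by the same amount, so their ratio needs a normalization. We take $\alpha=r$ and $\beta=0$, so that holding the bond guarantees the rate $0$.

\noindent{\bf Theorem 6.5.} \textit{Fix $\theta\in(0,2)$. Let $\kappa_n$ be the infimum of $v^-(\cL)/v^+(\cL)$ over all models with $n$ factors and any number of stocks that satisfy (A), $\alpha=r$, $\beta=0$ and $v^+(\cL)>0$. There are constants $c_\theta,C_\theta>0$, depending only on $\theta$, such that for all $n\ge1$,
\[
1-\frac\theta2+\frac{c_\theta}n\ \le\ \kappa_n\ \le\ 1-\frac\theta2+\frac{C_\theta}n .
\]
The upper bound is achieved with one stock.}

\noindent{\bf Proof.} \textit{Proof of the upper bound.} Since $\kappa_n\le1$, we may assume that $n$ is large. In (\ref{chain}) take $Ax=2x_n$, so that
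\[
G(z)=1+\Big(\frac2{1+z}\Big)^n,\qquad C\Lambda=0 .
\]
For $\mathrm{Re}\,z\ge0$ and $|z|\ge2$ we have $|G-1|\le4/|z|^2\le1$. In particular $\big||G|^2-1\big|\le12/\omega^2$ on the imaginary axis when $|\omega|\ge2$. Put
\[
\Omega_n=\int_{-2}^2\log(1+q|G|^2)\,d\omega .
\]
On $[-1,1]$ we have $|G|\ge2^{n/2}-1$, so $\Omega_n\ge2n\log2-O(1)$. Here and below, implied constants depend only on $\theta$. Lemma 6.1 gives
\begin{equation}\label{up}
4\pi p\,\rho^+=\int\log(1-p+p|G|^2)\,d\omega=\Omega_n+O(1).
\end{equation}

Now let $(P,K)\in\cD$, and use the notation of Lemma 6.2. Then
\[
2q\Phi=(2\tr B+\Xi\Lambda)-qK\Lambda .
\]
We estimate the two parts separately. Since $f_1=\det(zI-B-\Lambda\Xi)/\det(zI-B)$, formula (\ref{bode}) gives
\begin{equation}\label{f1}
2\tr B+\Xi\Lambda=\tr(B+\Lambda\Xi)+\tr B\le\frac1{2\pi}\int\log|f_1|^2d\omega .
\end{equation}

For the second part we avoid the half-disc on which $G$ is large. The map $w=z-4/z$ takes $\{\mathrm{Re}\,z>0,\ |z|>2\}$ conformally onto $\{\mathrm{Re}\,w>0\}$. The function $f(w)=f_2(z(w))$ is bounded and analytic, and $f(w)=1-K\Lambda/w+O(|w|^{-2})$ at infinity. Poisson's inequality gives, for $t>0$,
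\[
\log|f(t)|^2\le\frac1\pi\int\frac{t}{t^2+y^2}\log|f(iy)|^2dy .
\]
The function $\log|f(iy)|^2$ is integrable. Multiplying by $t$ and letting $t\to\infty$, we obtain
\[
-2\pi K\Lambda\le\int\log|f(iy)|^2dy .
\]
The segment $|y|\le4$ is the image of the semicircle $|z|=2$, on which $|f_2|^2\le4+\eps$ by (\ref{half}). Elsewhere $y=\omega+4/\omega$ with $|\omega|>2$. So, with $\mu=1-4/\omega^2$,
\begin{equation}\label{f2}
-2\pi K\Lambda\le8\log(4+\eps)+\int_{|\omega|>2}\mu\log|f_2|^2d\omega .
\end{equation}

For $|\omega|\le2$, (\ref{half}) gives $\log|f_1|^2\le\log(1+q|G|^2)$. For $|\omega|>2$, (\ref{half}) and the inequality $\log x\le x-1$ give
\[
\log|f_1|^2+q\mu\log|f_2|^2\le|f_1|^2-1+q(|f_2|^2-\mu)\le q(|G|^2-\mu)\le\frac{16q}{\omega^2}.
\]
Combining (\ref{f1}) and (\ref{f2}) we conclude that $4\pi q\,\rho^-\le\Omega_n+O(1)$. With (\ref{up}) this yields
\[
\frac{\rho^-}{\rho^+}\le\frac pq+O(1/n)=1-\frac\theta2+O(1/n).
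\]

\noindent\textit{Proof of the lower bound.} Take any model with $n$ factors. Propositions 4.1(iv) and 4.3(i), applied with $X_0=0$, give
\begin{equation}\label{my}
\rho^-\ge(1-p)\rho(p).
\end{equation}
We show that $\rho(p)-\rho^+$ is at least a multiple of $\rho^+/n$.

Let $\lambda_j(\omega)$ be the eigenvalues of $\Theta^*\Theta$, and put $g=\prod_j(1+\lambda_j)-1$. Apply Lemma 6.1 and its proof to the cost $\frac12(|Cx|^2+|\eta|^2)$, for which $M=I+\Theta^*\Theta$. By (\ref{retdiff}), $g$ satisfies the hypotheses of Lemma 6.4. Also $\ell_0$ is at most $2+\eps$ times this cost. Therefore
\begin{equation}\label{a}
\rho^+\le\frac{2+\eps}{4\pi}\int\log(1+g)\,d\omega\le\frac{(2+\eps)c_0n}{4\pi}\int\min(g,1)\,d\omega .
\end{equation}

For the cost $\ell_\tau$ we have $\tilde R=R$, $\tilde D'\tilde C=C$ and
\[
M_\tau=(\Pi+\Theta)^*(\Pi+\Theta)+\eps I+\tau\Theta^*\Theta .
\]
Subtract the identities of Lemma 6.1 for $\tau=p$ and $\tau=0$. Since $Q_p\ge Q_0$ and $R^{-1}\le qI$, we get
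\[
2q(\rho(p)-\rho^+)\ge\frac1{2\pi}\int\log\det(I+p\,\Theta M_0^{-1}\Theta^*)\,d\omega .
\]
Now $M_0\le(2+\eps)(I+\Theta^*\Theta)$. With $\delta=p/(2+\eps)<1$, the integrand is thus at least
\[
\sum_j\log\Big(1+\frac{\delta\lambda_j}{1+\lambda_j}\Big)\ge\frac\delta2\sum_j\frac{\lambda_j}{1+\lambda_j}\ge\frac\delta2\,\frac g{1+g}\ge\frac\delta4\min(g,1).
\]
Together with (\ref{my}) and (\ref{a}), this gives $\rho^-\ge(1-p+c_\theta/n)\rho^+$, and we may take $c_\theta\le p$. Finally $\chi\ge0$, because $\alpha=r$ and $\beta=0$. So the same inequality holds between $\chi+\rho^-$ and $\chi+\rho^+$. \qed

\noindent{\bf Remark 6.6.} The degenerate noise in (\ref{chain}) is only a convenience. The rate $\rho^+$ is continuous in $\Lambda$. The rate $\rho^-$ is upper semicontinuous in $\Lambda$, because the constants in (\ref{coer}) are locally uniform. Hence Proposition 6.3 and the upper bound in Theorem 6.5 persist, with a larger $C_\theta$, when a small enough multiple of $dW^{j+1}$ is added to each $dX^j$. The stock and the factors then generate the filtration of $W$.

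\section{Conclusion}

The affine saddle point sought in \cite{DJ} has no general counterpart for the infinite horizon $\liminf$ criterion. Under (A), the upper value in linear strategies is the Riccati rate, while the lower value is given by the program (\ref{sdp}). The two agree exactly under (\ref{crit}). For a benchmark drifting at the riskless rate, their worst ratio with $n$ factors tends to $1-\theta/2$ at the exact rate $1/n$, and the myopic portfolio already achieves a guarantee of this order. We have not treated the $\limsup$ criterion, or found the best constant in the $1/n$ term.

\end{document}
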